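# Spectrum slicing for nearly definite Hermitian pencils: exact counts at a cost logarithmic in the condition number

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a Hermitian pencil $A-zB$ with $B\succ0$, two inertia computations give the number of eigenvalues in an interval. If $B$ is nonsingular with $k$ negative eigenvalues, they give the number of real eigenvalues there only up to an error of $2k$. We show how to remove this error. Normalize $B=\operatorname{diag}(I,-I_k)$ and $\|A\|\le1$, and suppose that no Hermitian perturbation of $A$ of norm at most $\varepsilon$ changes the count or makes an endpoint an eigenvalue. Then a deterministic algorithm, in exact arithmetic, finds and certifies the count with $O(k\log(k/\varepsilon))$ shifted factorizations and $O(k^2\log^2(k/\varepsilon))$ solves and products. These bounds involve neither the matrix size nor the number of eigenvalues counted. We also prove a matching lower bound. For deterministic algorithms that access $A$ through $T$ products, solves and inertia evaluations, the optimal number of factorizations is $\Theta(k\log(1/\varepsilon)/\log T)$, provided $T$ lies between a constant times $(k\log(1/\varepsilon))^3$ and a small power of $1/\varepsilon$. Without the stability assumption, $O(k^2\log(1/\varepsilon))$ factorizations give an exact inertia law for a Hermitian pencil within distance $\varepsilon$.

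## 1. Introduction

Let $A,B\in\mathbb C^{n\times n}$ be Hermitian, with $B$ nonsingular. We write $n_+(\cdot)$ and $n_-(\cdot)$ for the numbers of positive and negative eigenvalues of a Hermitian matrix. We write $n_{(a,b)}(A,B)$ for the number of eigenvalues of $A-zB$ in the real interval $(a,b)$, with algebraic multiplicity. If $B\succ0$ and $a,b$ are not eigenvalues, Sylvester's law of inertia gives
$$
n_{(a,b)}(A,B)=n_+(A-aB)-n_+(A-bB).\tag{1.1}
$$
This identity is the basis of spectrum slicing [7]. It costs two factorizations, however many eigenvalues the interval contains.

Nakatsukasa and Noferini [12] asked what remains of (1.1) for indefinite pencils. When $n_-(B)=k\le n/2$, they proved that
$$
n_{(a,b)}(A,B)-|n_+(A-aB)-n_+(A-bB)|\in\{0,2,\dots,2k\},\tag{1.2}
$$
and they observed that the inertias do not tell which value occurs.

Sampling the inertia at more points is not an efficient remedy. Take $B=\operatorname{diag}(1,-1)$. The pencil with $A=cB+2\varepsilon I$ has two real eigenvalues, and the pencil with $A=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ has none. For small $\varepsilon$, both counts survive perturbations of norm $\varepsilon$. Yet the inertias of $A-tB$ agree unless $|t-c|\le2\varepsilon$, so of order $1/\varepsilon$ samples are needed when $c$ is unknown.

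Exact slicing is available for nonlinear problems with a minmax characterization [11]. Campos and Roman [4] apply slicing to symmetric quadratic problems, with a guarantee of completeness in the hyperbolic case. Trace methods [5] estimate eigenvalue counts.

The source of the error in (1.2) is classical: at most $k$ eigenvalues in the closed upper half-plane are nonreal or carry negative squares of $B$ [6, 14]. We call them the eigenvalues of *nonpositive type*. The difficulty is to find them among all the others. The Krein matrix of Kapitula, Kevrekidis and Yan [9] and the graphical method of Kollár and Miller [10] identify the real ones from slopes of eigenvalue curves. We know of no earlier method that finds them at a guaranteed cost polynomial in $k$ and the logarithm of a condition number, and independent of $n$.

In this work we give such a method. Cost is measured by products with $A$, shifted solves and inertia evaluations, and arithmetic is exact. For normalized pencils and counts that are stable under perturbations of norm $\varepsilon$ (see Section 2), we prove the following.

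* With $O(k\log(k/\varepsilon))$ factorizations one can compute $k$ complex numbers that correct (1.1) on all stable intervals at once. Each interval then costs two factorizations, as in the definite case (Theorem 4.1).
* For a given interval, $\varepsilon$ need not be known. The algorithm certifies its answer, and it finds at most $2k+2$ points between which the lower bounds from (1.2) add up to the exact count (Theorem 4.2).
* We determine, up to constant factors, the fewest factorizations that a deterministic algorithm can use, over a wide range of budgets for the number of solves (Theorem 5.1).

We replace $A$ by $A-i\eta I$. This moves exactly $k$ eigenvalues into the upper half-plane, and we follow them as $\eta$ decreases. The main observation is that, by Schwarz's lemma, the $k$ eigenvalues found for $\eta$ are adequate shifts for finding those for $\eta/2$. This holds regardless of spectral gaps, nonnormality or Jordan structure.

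Several ingredients are borrowed. Adding dissipation is a known route to Pontryagin's invariant subspace theorem; see [1] for the dissipative theory. We use rational Krylov spaces [15] with poles taken from a projected problem, as in [8]. Our residual identity is of the kind known for Sylvester equations [2]. The lower bound uses a resisting oracle in the manner of [13].

Section 2 fixes the setting and recalls the classical facts. Section 3 presents the continuation method, and Section 4 turns it into exact counts. Section 5 proves sharpness. Section 6 treats unstable counts, general $B$, Hamiltonian problems and matrix polynomials. We do not analyze rounding errors or report experiments.

## 2. The inertia count revisited

A congruence and a scaling bring the pencil to the form $A-zJ$, where
$$
A=\begin{bmatrix}D&C\\C^*&E\end{bmatrix},\qquad J=\begin{bmatrix}I_{n-k}&0\\0&-I_k\end{bmatrix},\qquad \|A\|\le1 ;
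$$
see Section 6.2. We assume $1\le k<n$ and put $U=\begin{bmatrix}0\\I_k\end{bmatrix}$. All eigenvalues have modulus at most $1$, so we take $-2\le a<b\le2$. Norms are spectral norms, $\mathbb C_+$ is the open upper half-plane, and $\operatorname{Im}H=(H-H^*)/2i$. Constants in $O(\cdot)$ are absolute.

An algorithm may make three kinds of *queries*:

* a product $v\mapsto Av$;
* a solve $(z,v)\mapsto(A-zJ)^{-1}v$ with $z\in\mathbb C$, which reports failure if $A-zJ$ is singular;
* the inertia of $A-zJ$ for a real $z$.

The number of *factorizations* is the number of distinct shifts $z$ used. Other work is not counted. In our algorithms it consists of operations on the vectors obtained from queries, and of dense eigenvalue problems whose order is independent of $n$.

**Definition 2.1.** Let $0<\varepsilon\le1/2$. The count on $(a,b)$ is *$\varepsilon$-stable* if, for every Hermitian $\Delta$ with $\|\Delta\|\le\varepsilon$, neither $a$ nor $b$ is an eigenvalue of $(A+\Delta,J)$, and $n_{(a,b)}(A+\Delta,J)=n_{(a,b)}(A,J)$.

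Thus $1/\varepsilon$ plays the role of a condition number for the count.

For a real eigenvalue $\lambda$, let $n_\lambda^+$ and $n_\lambda^-$ be the numbers of positive and negative squares of $J$ on the root subspace of $JA$ at $\lambda$. Put $h_{(a,b)}=\sum_{a<\lambda<b}n^-_\lambda$. The next two lemmas are classical in substance [1, 6]. We prove them in the form we need.

**Lemma 2.2.** *Let $A$ be any Hermitian matrix.*

1. *The number of eigenvalues in $\mathbb C_+$ is $k-\sum_\lambda n_\lambda^-$.*
2. *If $a,b$ are not eigenvalues, then $n_+(A-aJ)-n_+(A-bJ)=\sum_{a<\lambda<b}(n^+_\lambda-n^-_\lambda)$. Hence*
$$
n_{(a,b)}(A,J)=n_+(A-aJ)-n_+(A-bJ)+2h_{(a,b)}.\tag{2.1}
$$
3. *Suppose $AY=JYZ$, where $Y\in\mathbb C^{n\times k}$ has full rank and $Y^*JY\preceq0$. Then each real $\lambda$ has algebraic multiplicity $n_\lambda^-$ as an eigenvalue of $Z$.*

*Proof.* The matrix $JA$ is selfadjoint for the form $J$. So $\mathbb C^n$ is the $J$-orthogonal direct sum of the root subspaces of real eigenvalues and a subspace $\mathcal L$ belonging to the nonreal eigenvalues. The form is nondegenerate on each summand. It vanishes on the two halves of $\mathcal L$ belonging to the upper and lower half-planes, so it has $\frac12\dim\mathcal L$ negative squares on $\mathcal L$. This proves part 1.

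On the root subspace of $\lambda$, the form $A-tJ$ equals $J((\lambda-t)I+N)$ with $N$ nilpotent. For $t\neq\lambda$, shrinking $N$ to zero keeps this form Hermitian and nondegenerate. It therefore has $n^+_\lambda$ positive squares for $t<\lambda$, and $n^-_\lambda$ for $t>\lambda$. On $\mathcal L$ the inertia does not depend on $t$. This proves part 2.

The range of $Y$ is invariant, so it splits along the decomposition. Each piece is nonpositive, so its dimension is at most the number of negative squares of its summand. Both sets of numbers add up to $k$, so they are equal. ∎

**Lemma 2.3.** *Let $\operatorname{Im}H\preceq-\gamma I$ with $\gamma>0$. There is a unique pair $(X,Z)$ such that*
$$
HY=JYZ,\qquad Y=\begin{bmatrix}X\\I_k\end{bmatrix},\qquad \operatorname{spec}Z\subset\mathbb C_+ .
$$
*It depends holomorphically on $H$, and $\|X\|<1$, $\|Z\|\le\sqrt2\|H\|$. Every rational $f$ with $|f|\le1$ on $\mathbb C_+$ satisfies*
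$$
\|f(Z)\|\le(\sqrt2\,\|H\|/\gamma)^{1/2}.\tag{2.2}
$$

*Proof.* The pencil $H-zJ$ has no real eigenvalue. Deforming $H$ linearly to $-iI$ shows that it has exactly $k$ eigenvalues in $\mathbb C_+$. Let $Y$ be a basis of their spectral subspace, so that $HY=JYZ$, and put $\Gamma=-Y^*JY$. Then $\operatorname{Im}(\Gamma Z)\succeq\gamma Y^*Y$. Since $e^{iZt}\to0$ as $t\to\infty$,
$$
\Gamma=2\int_0^\infty (e^{iZt})^*\operatorname{Im}(\Gamma Z)\,e^{iZt}\,dt\succ0 .
$$
So the bottom block of $Y$ is invertible, and we normalize it to $I_k$. Then $\Gamma=I-X^*X$, which gives $\|X\|<1$. Holomorphy follows from that of the spectral projector. The bound on $\|Z\|$ follows from $Z=U^*JHY$.

Testing $\operatorname{Im}(\Gamma Z)\succeq\gamma I$ on eigenvectors of $\Gamma$ gives $(\gamma/\|Z\|)I\preceq\Gamma\preceq I$. The matrix $\Gamma^{1/2}Z\Gamma^{-1/2}$ has positive imaginary part. Von Neumann's inequality for its Cayley transform gives $\|\Gamma^{1/2}f(Z)\Gamma^{-1/2}\|\le1$, and (2.2) follows. ∎

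We also use an elementary fact. If $W$ has orthonormal columns and $W^*R$ is Hermitian, then
$$
\Delta=RW^*+WR^*(I-WW^*)\quad\text{satisfies}\quad \Delta=\Delta^*,\quad \Delta W=R,\quad\|\Delta\|\le2\|R\|.\tag{2.3}
$$

## 3. Locating the eigenvalues of nonpositive type

We call $(X,Z)$ an *$\eta$-pair* if $\|X\|<1$, $\operatorname{spec}Z\subset\mathbb C_+$, and the residual
$$
R=(A-i\eta I)Y-JYZ,\qquad Y=\begin{bmatrix}X\\I_k\end{bmatrix},
$$
has norm at most $\eta/2$. It is then the exact pair of Lemma 2.3 for
$$
H=A-i\eta I-RU^*,\qquad \operatorname{Im}H\preceq-\tfrac\eta2I,\qquad\|H-A\|\le2\eta.\tag{3.1}
$$

**Theorem 3.1.** *Let $0<\eta,\theta\le1/2$, and put*
$$
\ell=1+\Big\lceil\frac{\log(20/\eta)}{\log(1/\theta)}\Big\rceil,\qquad m=\Big\lceil\frac6\theta\log\frac{20}{\theta\eta}\Big\rceil .
$$
*For every Hermitian $A$ with $\|A\|\le1$, an $\eta$-pair can be computed deterministically with at most $k(\ell+1)$ factorizations and $O(k^2m\ell)$ queries.*

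For $\theta=1/2$, this is $O(k\log(1/\eta))$ factorizations and $O(k^2\log^2(1/\eta))$ queries.

The algorithm uses the damping parameters $\eta_j=\eta\theta^{j-\ell}$ for $0\le j\le\ell$. Note that $\eta_1\ge20$ and $\eta_0\le20/\theta^2$. It starts from $X_0=0$ and $Z_0=i\eta_0I-E$. The step from $j$ to $j+1$ is as follows.

1. Let $\zeta_1,\dots,\zeta_k$ be the eigenvalues of $Z_j+i\eta_jI$, and put $q(x)=\prod_l(x-\zeta_l)$.
2. Compute an orthonormal basis $V$ of the span of the columns of $X_j$ and of all $p(D)q(D)^{-m}C$ with $\deg p\le km$. Put $Q=\operatorname{diag}(V,I_k)$.
3. Let $(\widetilde X,Z_{j+1})$ be the pair of Lemma 2.3 for $Q^*AQ-i\eta_{j+1}I$ and the signature matrix $Q^*JQ$. Put $X_{j+1}=V\widetilde X$.

*Proof of Theorem 3.1.* Let $R_j$ be the residual of $(X_j,Z_j)$ with damping $\eta_j$. We prove by induction that
$$
\|R_j\|\le\theta\eta_j/20 .\tag{3.2}
$$
For $j=0$ we have $\|R_0\|=\|C\|\le1\le\eta_1/20$.

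*Cost of a step.* Suppose that some $A-\zeta_lJ$ turns out to be singular. We then move the corresponding diagonal entry of a Schur form of $Z_j$ by a small real amount and try again. We keep these changes so small that
$$
\|R_j\|\le\eta_{j+1}/10 ,\tag{3.3}
$$
which is all that the induction uses. By Lemma 2.2, at most $k$ distinct shifts can fail in the whole run.

By partial fractions, step 2 needs $k^2m$ solves with the matrices $D-\zeta_lI$. These reduce to queries. Put $G=(A-\zeta J)^{-1}U$. Then $U^*G$ is the inverse of the Schur complement of $D-\zeta I$, and
$$
\begin{bmatrix}(D-\zeta I)^{-1}v\\0\end{bmatrix}=\big(I-G(U^*G)^{-1}U^*\big)(A-\zeta J)^{-1}\begin{bmatrix}v\\0\end{bmatrix}.
$$
Forming $Q^*AQ$ takes $O(k^2m)$ products. So a step uses at most $k$ successful factorizations and $O(k^2m)$ queries.

*The new residual.* Put
$$
\beta(x)=\prod_{l=1}^k\frac{x-\zeta_l}{x-\bar\zeta_l},\qquad f=\beta^m,\qquad \Lambda=Z_{j+1}+i\eta_{j+1}I .
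$$
We claim that
$$
\|R_{j+1}\|\le\|f(\Lambda)\|.\tag{3.4}
$$
Let $\widetilde D=V^*DV$ and $\widetilde C=V^*C$, and note that $C=V\widetilde C$. The projected equation gives $\widetilde D\widetilde X-\widetilde X\Lambda=-\widetilde C$. The bottom block of $R_{j+1}$ vanishes, and its top block is $(I-VV^*)DV\widetilde X$.

Let $X'=\widetilde X-f(\widetilde D)^{-1}\widetilde Xf(\Lambda)$. If $\widetilde Du=xu$, then $u^*\widetilde X=-u^*\widetilde C(xI-\Lambda)^{-1}$, and so
$$
u^*X'=-u^*\widetilde C\,q(x)^{-m}\,(xI-\Lambda)^{-1}\Big[q(x)^mI-\prod_l(x-\bar\zeta_l)^mf(\Lambda)\Big].
$$
The bracket is a polynomial in $x$ of degree at most $km$. Its coefficients commute with $\Lambda$, and it vanishes at $x=\Lambda$. It is therefore divisible by $xI-\Lambda$. Hence the columns of $X'$ are combinations of columns of matrices $p(\widetilde D)q(\widetilde D)^{-m}\widetilde C$ with $\deg p<km$.

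Put $K=q(D)^{-m}C$. The columns of $D^lK$ lie in the range of $V$ for $l\le km$, so $D^lK=V\widetilde D^lV^*K$ for these $l$. It follows that $Vp(\widetilde D)q(\widetilde D)^{-m}\widetilde C=p(D)K$. When $\deg p<km$, multiplication by $D$ keeps these columns in the range of $V$. Thus $(I-VV^*)DVX'=0$, and the top block of $R_{j+1}$ equals
$$
(I-VV^*)DV\,f(\widetilde D)^{-1}\widetilde Xf(\Lambda).
$$
Since $f(\widetilde D)$ is unitary and $\|\widetilde X\|<1$, this proves (3.4).

*Schwarz's lemma.* For complex $t$ with $|t|\le1+\theta/2$, put
$$
w(t)=(1-t)\eta_j+t\eta_{j+1},\qquad H(t)=Q^*\big(A-iw(t)I-(1-t)R_jU^*\big)Q .
$$
On this disc $\operatorname{Re}w(t)\ge\eta_{j+1}/2$, $|w(t)|\le2\eta_j$ and $|1-t|\le9/4$. By (3.3),
$$
\operatorname{Im}H(t)\preceq-\tfrac14\eta_{j+1}I,\qquad \|H(t)\|\le1+3\eta_j\le61/\theta^2 .
$$
Let $Z(t)$ be the matrix that Lemma 2.3 assigns to $H(t)$, and put $F(t)=\beta(Z(t)+iw(t)I)$. The function $F$ is holomorphic. Applying (2.2) to $z\mapsto f(z+iw(t))$ gives $\|F(t)^m\|\le19/(\theta\sqrt\eta)$.

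The columns of $X_j$ lie in the range of $V$, so $(V^*X_j,Z_j)$ solves the problem for $H(0)$ exactly. By uniqueness, $Z(0)=Z_j$. The Cayley–Hamilton theorem now gives $F(0)=0$. Thus $F(t)^m$ vanishes to order $m$ at the origin, and Schwarz's lemma yields
$$
\|f(\Lambda)\|=\|F(1)^m\|\le\frac{19}{\theta\sqrt\eta}\Big(1+\frac\theta2\Big)^{-m}\le\frac{\theta\eta}{20}.
$$
The last step uses $\log(1+\theta/2)\ge\theta/3$. Together with (3.4), this proves (3.2) for $j+1$. Hence $(X_\ell,Z_\ell)$ is an $\eta$-pair. ∎

## 4. Exact counts for indefinite pencils

**Theorem 4.1.** *Let $0<\varepsilon\le1/2$ and $\tau=\varepsilon/(32k)$. Let $(X,Z)$ be a $\tau^6$-pair, and let $z_1,\dots,z_k$ be the eigenvalues of $Z$. For every interval $(a,b)$ on which the count is $\varepsilon$-stable,*
$$
n_{(a,b)}(A,J)=n_+(A-aJ)-n_+(A-bJ)+2\,\#\{j:\ a<\operatorname{Re}z_j<b,\ \operatorname{Im}z_j<\tau\}.
$$

**Theorem 4.2.** *There is a deterministic algorithm, with input $a,b$ and query access to $A$, that has the following properties.*

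1. *Whenever it stops, it returns $n_{(a,b)}(A,J)$. It also returns points $a=t_0<\dots<t_p=b$, with $p\le2k+1$, such that*
$$
n_{(a,b)}(A,J)=\sum_{l=1}^p|n_+(A-t_lJ)-n_+(A-t_{l-1}J)| .\tag{4.1}
$$
2. *If the count is $\varepsilon$-stable, it stops after $O(k\log(k/\varepsilon))$ factorizations and $O(k^2\log^2(k/\varepsilon))$ queries. It does not need to know $\varepsilon$.*

Both theorems follow from three tests. Fix $0<\tau\le1/64$, put $\eta=\tau^6$, and let $(X,Z)$ be an $\eta$-pair. Define
$$
\Omega=\{z:\ a<\operatorname{Re}z<b,\ 0\le\operatorname{Im}z<\tau\},
$$
and let $z_1,\dots,z_\nu$ be the eigenvalues of $Z$ in $\Omega$. Let $[a_l,b_l]$ be the connected components of $\bigcup_{j\le\nu}[\operatorname{Re}z_j-\tau,\operatorname{Re}z_j+\tau]$.

* **(T1)** $\sigma_{\min}(A-aJ)>2\tau$ and $\sigma_{\min}(A-bJ)>2\tau$.
* **(T2)** $\sigma_{\min}(Z-zI)\ge\tau^2$ for all $z\in[a,b]+i\tau$.
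* **(T3)** The points $a_l,b_l$ lie in $(a,b)$ and are not eigenvalues, and $\sum_l\big(n_+(A-b_lJ)-n_+(A-a_lJ)\big)=\nu$.

**Lemma 4.3.** *If (T1) and (T2) hold, then $h_{(a,b)}\le\nu$. If (T3) holds as well, then $h_{(a,b)}=\nu$.*

*Proof.* Take $H$ from (3.1), and put $H_s=A+s(H-A)$ for $0\le s\le1$. We first show that $H_s-zJ$ is nonsingular on the top and on the two vertical sides of $\Omega$. On the vertical sides, (T1) gives $\sigma_{\min}(H_s-zJ)>2\tau-\tau-2\eta>0$.

Suppose that $z$ lies on the top side and that $(H_s-zJ)x=0$ with $\|x\|=1$. Then $r=(H-zJ)x$ has norm at most $2\eta$. Put $Y_\perp=\begin{bmatrix}I\\X^*\end{bmatrix}$ and $\Gamma'=I-XX^*$. The kernel of $Y_\perp^*J$ is the range of $Y$, and $Y_\perp^*HY=0$. Hence $Y_\perp^*H=MY_\perp^*J$ for a square matrix $M$, and $M\Gamma'=Y_\perp^*HY_\perp$. For every unit vector $v$,
$$
\|(M-zI)^*v\|\,\|\Gamma'v\|\ge|\operatorname{Im}v^*(M-zI)\Gamma'v|\ge\frac\eta2+\tau\|\Gamma'v\|^2\ge\sqrt{2\eta\tau}\,\|\Gamma'v\| .
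$$
Here we used $0\prec\Gamma'\preceq I$. So $\sigma_{\min}(M-zI)\ge\sqrt{2\eta\tau}$.

Write $x=Yu+\begin{bmatrix}y\\0\end{bmatrix}$. Then $(M-zI)y=Y_\perp^*r$, so $\|y\|\le2\tau^{5/2}$ and $\|u\|\ge1/2$. The bottom block of $r$ is $C^*y-(Z-zI)u$. Therefore $\sigma_{\min}(Z-zI)\le6\tau^{5/2}<\tau^2$, contradicting (T2).

For $0<s\le1$, let $(X(s),Z(s))$ be the pair of Lemma 2.3 for $H_s$. The eigenvalues of $Z(s)$ move continuously in $\mathbb C_+$ and avoid the three sides, so exactly $\nu$ of them lie in $\Omega$. The pairs are bounded. Let $(X(0),Z(0))$ be a limit along a sequence $s\to0$. It satisfies the hypotheses of Lemma 2.2(3), and $Z(0)$ also has $\nu$ eigenvalues in $\Omega$. Exactly $h_{(a,b)}$ of these are real, so $h_{(a,b)}\le\nu$.

Finally, by Lemma 2.2(2), the sum in (T3) is at most $h_{(a,b)}$. ∎

**Lemma 4.4.** *If the count on $(a,b)$ is $\varepsilon$-stable and $\tau\le\varepsilon/(32k)$, then all three tests hold.*

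*Proof.* Stability gives $\sigma_{\min}(A-aJ)>\varepsilon$, and likewise at $b$. This proves (T1).

*A consequence of stability.* We claim that, for $t\in[a,b]$ and $\|x\|=1$,
$$
\|(A-tJ)x\|+3|x^*Jx|\ge\varepsilon/2 .\tag{4.2}
$$
Suppose first that $x^*Jx=0$ and $\|(A-tJ)x\|<\varepsilon/2$. By (2.3), there is a Hermitian $A'$ with $\|A'-A\|<\varepsilon$ and $A'x=tJx$. Applying (2.3) with $R=i\sigma Jx$ gives a Hermitian perturbation of $A'$, of norm at most $2\sigma$, that has the eigenvalue $t+i\sigma$. For small $\sigma>0$, continuity of the eigenvalues shows that its count is smaller than that of $A'$. This contradicts stability.

A general unit vector has the form $x=(u\cos\phi,\,v\sin\phi)$, with unit vectors $u,v$ and $0\le\phi\le\pi/2$. Its distance from the neutral vector $(u,v)/\sqrt2$ is at most
$$
|\phi-\pi/4|\le|\cos2\phi|=|x^*Jx|.\tag{4.3}
$$
Since $\|A-tJ\|\le3$, this proves (4.2).

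Next, for $t\in[a,b]$ and $0\le y\le\varepsilon/8$,
$$
\sigma_{\min}(A-(t+iy)J)\ge\varepsilon y/12 .\tag{4.4}
$$
Indeed, if $|x^*Jx|\ge\varepsilon/12$, take the imaginary part of $x^*(A-(t+iy)J)x$. Otherwise (4.2) gives $\|(A-(t+iy)J)x\|\ge\varepsilon/4-y\ge\varepsilon/8$.

*Test (T2).* On the top side of $\Omega$ we obtain $\sigma_{\min}(H-zJ)\ge\varepsilon\tau/12-2\eta\ge2\tau^2$. Now (T2) follows from $(H-zJ)Y=JY(Z-zI)$ and $\|u\|\le\|Yu\|\le\sqrt2\|u\|$.

*Test (T3).* By (4.2), no eigenvalue in $(a,b)$ has a neutral eigenvector. An eigenvector that starts a longer Jordan chain is neutral. So each such eigenvalue is semisimple, and $J$ is positive or negative definite on its eigenspace. We call the eigenvalue of positive or negative type accordingly.

Eigenvalues $\lambda_\pm\in(a,b)$ of opposite types are at least $\varepsilon/2$ apart. To see this, choose unit eigenvectors with $\operatorname{Re}x_+^*x_-\ge0$. Some convex combination $x$ of them is neutral, and it satisfies $\|(A-\lambda_-J)x\|\le|\lambda_+-\lambda_-|\,\|x\|$. Now apply (4.2).

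Consider the family $Z(s)$ from the proof of Lemma 4.3. By (4.4), the eigenvalues $\lambda_1,\dots,\lambda_\nu$ of $Z(0)$ in $\Omega$ are real. They are therefore the eigenvalues of negative type in $(a,b)$, with multiplicity.

Let $t+iy\in\Omega$ be an eigenvalue of some $Z(s)$. Then $\sigma_{\min}(A-(t+iy)J)\le2\eta$. So (4.4) gives $y\le24\eta/\varepsilon$, and hence $\sigma_{\min}(A-tJ)\le25\eta/\varepsilon$.

By Rellich's theorem, the eigenvalues $\mu(t)$ of the Hermitian matrix $A-tJ$ can be chosen analytic, with $\mu'=-x^*Jx$ for a unit eigenvector $x$. By (4.2), $|\mu'|\ge\varepsilon/12$ wherever $|\mu|\le\varepsilon/4$ in $[a,b]$. Follow a branch with $|\mu(t)|\le25\eta/\varepsilon$ in the direction in which $|\mu|$ decreases. It cannot reach $a$ or $b$, where $|\mu|>\varepsilon$. It therefore vanishes within distance $300\eta/\varepsilon^2$.

Thus the eigenvalues of $Z(s)$ in $\Omega$ stay in the closed discs of radius $d=312\eta/\varepsilon^2$ about the eigenvalues of the pencil in $(a,b)$. Note that $2kd<\tau$. A component of the union of these discs that contains some $\lambda_j$ has only centres of negative type. It has at most $k$ centres, so its diameter is less than $\tau$. By continuity in $s$, we can number the $z_j$ so that $|z_j-\lambda_j|<\tau$.

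Consequently the intervals $[a_l,b_l]$ contain all the $\lambda_j$ in their interiors, and contain no eigenvalue of positive type. They lie in $(a,b)$, because each $\lambda_j$ is farther than $\varepsilon$ from $a$ and $b$. Lemma 2.2(2) gives (T3). ∎

*Proof of Theorems 4.1 and 4.2.* Theorem 4.1 follows from the two lemmas and (2.1).

For Theorem 4.2, start with $\tau=1/64$. Compute a $\tau^6$-pair by Theorem 3.1 with $\theta=1/2$, and run the tests. If they all hold, return $n_+(A-aJ)-n_+(A-bJ)+2\nu$. Otherwise replace $\tau$ by $\tau^2$ and repeat.

The tests take $O(k)$ queries. For (T3) this is clear. Test (T2) involves only $Z$ and reduces to small dense eigenvalue problems, as in [3]. Test (T1) at $a$ asks whether the two matrices
$$
A-aJ\pm2\tau I=A-(a\mp2\tau)J\pm4\tau UU^*
$$
are nonsingular with equal inertia. If $G=A-(a\mp2\tau)J$ is singular, the test fails. Otherwise we use $k$ solves and the Schur complement identity for inertias,
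$$
\operatorname{In}(G+cUU^*)=\operatorname{In}(G)+\operatorname{In}(-c^{-1}I_k-U^*G^{-1}U)-\operatorname{In}(-c^{-1}I_k).
$$

The output is correct by Lemma 4.3. For the points $t_l$, take $a$, $b$ and all the $a_l,b_l$. By (T3), the sum in (4.1) is at least $n_+(A-aJ)-n_+(A-bJ)+2\nu$. By Lemma 2.2(2), it is at most the count. So (4.1) holds.

If the count is $\varepsilon$-stable, Lemma 4.4 shows that the algorithm stops with $\tau\ge(\varepsilon/32k)^2$. Since $\log(1/\tau)$ doubles in each round, the bound for the last round dominates the total cost. ∎

## 5. Sharpness of the number of factorizations

With $n$ products one can read off $A$. A lower bound on factorizations must therefore involve the total number of queries.

Consider deterministic algorithms that are given $\varepsilon$ and must find the number of real eigenvalues, for every $n>k$ and every Hermitian $A$ with $\|A\|\le1$ whose count on $(-2,2)$ is $\varepsilon$-stable. Let $S(k,\varepsilon,T)$ be the least worst-case number of factorizations among those that make at most $T$ queries.

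**Theorem 5.1.** *There are absolute constants $c_1,c_2>0$ with the following property. If $2k\le T\le\varepsilon^{-c_1}$, then*
$$
S(k,\varepsilon,T)\ge c_1\,\frac{k\log(1/\varepsilon)}{\log T}.
$$
*This holds already for deciding whether all eigenvalues are real, in dimension $n=O(kT\log(1/\varepsilon))$. If in addition $T\ge c_2(k\log(1/\varepsilon))^3$, then*
$$
S(k,\varepsilon,T)\le c_2\,\frac{k\log(1/\varepsilon)}{\log T}.
$$

For the upper bound, combine Theorems 3.1 and 4.1 with $\theta=T^{-1/3}$. Then $\ell=O(\log(1/\varepsilon)/\log T)$. The number of queries is $O(k^2T^{1/3}\log^2(1/\varepsilon))$, which is at most $T$ when $c_2$ is large.

For the lower bound we hide each of $k$ eigenvalues of negative type in a small disc. When a shift enters a disc, we move the eigenvalue into a smaller disc that misses the shift. We do so without changing any earlier answer.

### 5.1. Moving one eigenvalue

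Put $N=2T+300$ and $r_j=N^{-3-8j}$. Let $\xi_1,\dots,\xi_N$ be the zeros of the Chebyshev polynomial of degree $N$. Since $N$ is even, $|\xi_l|\ge1/N$. Define the measure
$$
\alpha(c,r)=r^2N^{-5}\sum_{l=1}^N\delta_{c+r\xi_l}.
$$

A *state* of depth $j\le T$, with anchor $e\in\mathbb R$, has centres $c^{(0)}=e$ and $c^{(i+1)}=c^{(i)}\pm r_iN^{-6}$ for $i<j$. Writing $c=c^{(j)}$ and $r=r_j$, it has a measure $\mu=\mu_{\rm old}+\alpha(c,r)$. Here $\mu_{\rm old}$ is obtained from $\sum_{i<j}\alpha(c^{(i)},r_i)$ by multiplying each weight by a factor in $[\frac12,\frac32]$. We require that
$$
\Phi(z)=e+\int\frac{d\mu(x)}{x-z}\qquad\text{satisfies}\qquad\Phi(c)=c .
$$
By symmetry, $\alpha(c,r)$ contributes nothing to $\Phi(c)$. In particular, the requirement holds at depth $0$. The *zone* of the state is the disc $|z-c|<Nr$.

The discs $|z-c^{(i)}|\le r_i/2N$ are nested, and the nodes of level $i$ are at distance at least $r_i/2N$ from the $i$th disc. Hence
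$$
|\Phi'(z)|\le6(j+1)/N^2\le1/10\qquad\text{for }|z-c|\le r/2N.\tag{5.1}
$$
This remains true if the weights of $\alpha(c,r)$ are also multiplied by factors in $[\frac12,\frac32]$.

**Lemma 5.2.** *Take a state, and put $\alpha=\alpha(c,r)$. Let $q$ be a polynomial of degree at most $T$ with no zero in the zone. Let $c'$ be real with $|c'-c|\le rN^{-6}$. Let $\alpha'$ be a positive measure on $[c-r,c+r]$ of mass at most $r^2N^{-20}$. Then one can multiply the weights of $\alpha$ by factors in $[\frac12,\frac32]$ to obtain a measure $\widetilde\alpha$ such that*
$$
\int\frac{p}{|q|^2}\,d(\widetilde\alpha+\alpha')=\int\frac p{|q|^2}\,d\alpha\quad(\deg p\le N-2),\qquad e+\int\frac{d(\mu_{\rm old}+\widetilde\alpha)(x)}{x-c'}=c'.\tag{5.2}
$$

*Proof.* Let $\omega(x)=|q(x)/q(c)|^2$, a real polynomial of degree at most $2T$. On $[c-r,c+r]$ we have $|\omega'/\omega|\le1/r$, so $1/3\le\omega\le3$.

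Let $P_l$ be the Lagrange basis for the nodes $x_l=c+r\xi_l$. Its expansion in Chebyshev polynomials gives $|P_l|\le2$ on the interval. Markov's inequality then gives $|P_l'|\le2N^2/r$. So the functions
$$
f_l(x)=(x_l-c')P_l(x)\,\omega(x_l)/\omega(x)
$$
satisfy $|f_l|\le36r$ and $|f'_l|\le72N^2$ there.

Put $\gamma=c'-\Phi(c')$. By (5.1), $|\gamma|\le2rN^{-6}$. Define the linear functional
$$
\psi(f)=\gamma f(c')-\int\frac{f(x)-f(c')}{x-c'}\,d\alpha'(x),
$$
where the quotient is $f'(c')$ at $x=c'$. Obtain $\widetilde\alpha$ by adding $\psi(f_l)$ to the weight at $x_l$. This change has modulus at most $72r^2(N^{-6}+N^{-18})\le\frac12r^2N^{-5}$, as required.

If $f=P/\omega$ with $\deg P<N$, then $f=\sum_l\frac{f(x_l)}{x_l-c'}f_l$. Hence
$$
\int\frac{f(x)}{x-c'}\,d(\widetilde\alpha-\alpha)(x)=\psi(f).
$$
The choices $f=(x-c')p/\omega$ and $f=1$ give the two parts of (5.2). ∎

### 5.2. The adversary

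Let $L$ be the largest integer with $N^{-52-32L}\ge\varepsilon$. Since $N\le T^9$, the choice $c_1=10^{-3}$ gives $L\ge0$ and $L+1\ge c_1\log(1/\varepsilon)/\log T$. We show that $k(L+1)$ factorizations are needed.

We represent a state by an arrowhead block with $N(L+1)+1$ positive coordinates and one negative coordinate. Its diagonal contains the nodes of $\mu$, its border contains the square roots of the weights, and its corner entry is $-e$. Spare coordinates have weight zero and repeat a node of $\alpha(c,r)$. Eliminating the positive coordinates of the shifted block leaves the Schur complement $z-\Phi(z)$.

The coordinates of $\alpha(c,r)$ and the spare ones are called *hidden*. Let $D_i$ and $g_i$ be the diagonal and the border on the hidden coordinates of block $i$.

Let $\widehat A$ be the direct sum of $k$ such blocks, with anchors $e_i=i/2k$, and a padding block $-I_{2T+1}$ on positive coordinates. Then $\|\widehat A\|\le1$, and the zones of different blocks are disjoint. The adversary maintains $A=Q\widehat AQ^*$, where $Q$ is unitary and $QU=U$. Such a $Q$ commutes with $J$. Initially all blocks have depth $0$ and are called *open*.

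After $t$ queries, let $\mathcal K$ be the span of the columns of $U$ and of all vectors in the queries and answers. Let $q(x)$ contain one factor $x-z$ for each query with a shift $z$. We maintain three properties.

* **(a)** All answers given so far are correct for the current $A$.
* **(b)** No zero of $q$ lies in the zone of an open block.
* **(c)** For each $v\in\mathcal K$ and each open block $i$, the hidden part of $Q^*v$ equals $p(D_i)q(D_i)^{-1}g_i$ for some $p$ with $\deg p\le t$.

*Changing an open block.* Apply Lemma 5.2 with the current $q$. Replace $(D_i,g_i)$ by a pair $(D_i',g_i')$ that represents $\widetilde\alpha+\alpha'$ on the same coordinates, with all nodes in $[c-r,c+r]$.

By (5.2), the vectors $D_i^lq(D_i)^{-1}g_i$ with $0\le l\le t+1$ have the same Gram matrix as their primed counterparts. So a unitary $\Psi$ maps the primed vectors to the unprimed ones. In particular, $\Psi g_i'=g_i$. Extend $\Psi$ by the identity, and replace $Q$ by $Q\Psi$. By (c), the new $A$ agrees with the old one on $\mathcal K$. Thus all equations recorded in products and solves remain true.

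For every earlier shift $z$, (5.2) also preserves $g_i^*(D_i-zI)^{-1}g_i$. So the Schur complement of the hidden coordinates in $\widehat A-zJ$ is unchanged. If $z$ is real, then $D_i-zI$ and $D_i'-zI$ are definite of the same sign, by (b). Singularity and inertia at earlier shifts are therefore unchanged, and (a) persists. Property (c) holds with $(D'_i,g'_i)$. As $D'_i$ is diagonal, it also holds on any subset of these coordinates.

*Answering a query.* The adversary takes three steps.

First, suppose that the query has a shift $z$ in the zone of an open block. If that block has depth $L$, declare it closed and never change it again. Otherwise change it as above, with
$$
c'=c\pm rN^{-6},\qquad \alpha'=\alpha(c',rN^{-8}).
$$
This gives a state of the next depth. The two possible new zones are disjoint and lie in the old one. Choose the sign so that the new zone misses $z$.

Second, suppose that the query contains a vector $v$. The image under $Q$ of the padding space contains a unit vector orthogonal to $\mathcal K$. Choose a unitary $\Theta$ that fixes $\mathcal K$ pointwise and turns this vector in the direction of the component of $v$ orthogonal to $\mathcal K$, if that component is nonzero. Replace $Q$ by $\Theta Q$. This preserves (a)–(c), and now $v$ also has the form in (c).

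Third, answer truthfully for the current $A$. The hidden part of $\widehat Ax$ in block $i$ is $D_ix_{\rm hid}$ plus a multiple of $g_i$. So (c) holds for the answer, with $t+1$ and the updated $q$.

### 5.3. Two indistinguishable inputs

By (b), closing a block takes $L+1$ distinct shifts, and different blocks need different shifts. Suppose that the algorithm stops after fewer than $k(L+1)$ factorizations. Then some block is open.

Let $A$ be the current matrix, and put $\rho=r_LN^{-10}$, so that $\varepsilon\le\rho^4$. Obtain $A'$ by changing the open block once more, with $c'=c$ and $\alpha'=\rho^2\delta_c$. The remaining spare coordinates stay where they are. Both $A$ and $A'$ have norm at most $1$ and are consistent with every answer. It remains to show that their counts are $\varepsilon$-stable and different.

To each block of $A$ attach the disc $|z-c|\le\rho$. By (5.1), the Schur complement $z-\Phi(z)$ has only the simple zero $c$ in this disc, and it has modulus at least $\rho/4$ on the boundary. The eigenvector at $c$ with last entry $1$ satisfies $x^*Jx=\Phi'(c)-1<0$.

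For $A'$ we use the same discs, except in the changed block. There put $z=c+\rho u$. By (5.1) and (5.2), the Schur complement differs from $\rho(u+1/u)$ by at most $\rho|u|/10$. On the circle $|u-i|=1/2$ we have $|u+1/u|\ge1/2$. By Rouché's theorem, the disc $|u-i|\le1/2$ contains exactly one zero. The modulus on its boundary is again at least $\rho/4$.

Each of these discs is at distance at least $\rho/2$ from the nodes of its own block. The block inverse formula therefore bounds the resolvent of that block on the boundary by $22/\rho^3$. Every other arrowhead block is within $2r_0$ of its anchor times its signature matrix. So the resolvents of the other blocks, including the padding, are bounded by $4k$ on the whole disc. Thus the full resolvent has norm less than $\rho^{-4}\le1/\varepsilon$ on all the boundaries.

It follows that each of the $k$ discs contains exactly one eigenvalue after any Hermitian perturbation of norm at most $\varepsilon$. In a disc centred on the real axis, this eigenvalue is real and simple. Its eigenvector is then never neutral, so it keeps negative type.

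By Lemma 2.2(1), every such perturbation of $A$ has $n$ real eigenvalues, and every such perturbation of $A'$ has $n-2$. All of them lie in $(-2,2)$. The argument for $A$ applies at every stage, so the algorithm must indeed stop within $T$ queries. It then gives a wrong answer for $A$ or for $A'$. This completes the proof of Theorem 5.1. ∎

**Remark 5.3.** The lower bound concerns deterministic algorithms that use the three queries of Section 2. It does not cover randomized algorithms, or algorithms that inspect the computed factors.

## 6. Applications and extensions

### 6.1. Counts that are not stable

A real Jordan block of size at least two makes the count unstable for every $\varepsilon$. The following backward stable version needs no stability assumption.

**Theorem 6.1.** *Let $A$ be Hermitian with $\|A\|\le1$, and let $0<\varepsilon\le1/2$. With $O(k^2\log(1/\varepsilon))$ factorizations and $O(k^4\log^2(1/\varepsilon))$ queries, one can compute a Hermitian $\Delta$ with $\|\Delta\|\le\varepsilon$ and $\operatorname{rank}\Delta\le2k$, together with at most $k$ real numbers $\lambda_j$, such that $A'=A+\Delta$ satisfies*
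$$
n_{(a,b)}(A',J)=n_+(A'-aJ)-n_+(A'-bJ)+2\,\#\{j:a<\lambda_j<b\}
$$
*whenever $a,b$ are not eigenvalues of $(A',J)$.*

*Proof.* Let $\delta$ be a small absolute multiple of $\varepsilon$, and compute an $\eta$-pair with $\eta=\delta^{k+1}$. A singular value decomposition $Xv_i=\sigma_iu_i$ gives an orthonormal basis $W$ of the range of $Y$, with columns $(\sigma_iu_i,v_i)/\sqrt{1+\sigma_i^2}$. Then $W^*JW=-\operatorname{diag}(\gamma_i)$ with $0<\gamma_i\le1$. By (3.1), $\|AW-JWZ'\|\le2\eta$ for a matrix $Z'$ similar to $Z$, with $\|Z'\|\le2$.

By the pigeonhole principle, there is $\rho\in\{1,\delta,\dots,\delta^k\}$ such that no $\gamma_i$ lies in $(\delta\rho,\rho]$. Put the columns with $\gamma_i\le\delta\rho$ first, and replace them by $(u_i,v_i)/\sqrt2$. The resulting $W_1$ has orthonormal columns. The changes are mutually orthogonal, so (4.3) gives $\|W_1-W\|\le\delta\rho$. Hence
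$$
W_1^*JW_1=-\operatorname{diag}(0,\Gamma),\qquad\Gamma\succ\rho I,\qquad AW_1-JW_1Z'=O(\delta\rho).
$$
Multiplying the last relation by $W_1^*$ shows that $\Gamma Z'_{21}$ and $\operatorname{Im}(\Gamma Z'_{22})$ are $O(\delta\rho)$. So
$$
Z_1=\begin{bmatrix}Z'_{11}&Z'_{12}\\0&Z'_{22}-i\Gamma^{-1}\operatorname{Im}(\Gamma Z'_{22})\end{bmatrix}
$$
differs from $Z'$ by $O(\delta)$, and $W_1^*JW_1Z_1$ is Hermitian.

Apply (2.3) to $R=JW_1Z_1-AW_1$. This gives a Hermitian $\Delta=O(\delta)$ of rank at most $2k$ with $(A+\Delta)W_1=JW_1Z_1$. Let the $\lambda_j$ be the real eigenvalues of $Z_1$, and apply Lemma 2.2. ∎

The proof constructs a maximal nonpositive invariant subspace of the nearby pencil, so it is an effective form of Pontryagin's theorem for matrices. We do not know whether the extra factor $k$ in the number of factorizations is necessary.

### 6.2. General $B$ and Hamiltonian stability

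Let $B$ be nonsingular and indefinite with $n_-(B)=k$. One factorization gives $B=GJG^*$. Put $s=\|A\|\|G^{-1}\|^2$ and $\widetilde A=s^{-1}G^{-1}AG^{-*}$. Then $\|\widetilde A\|\le1$ and
$$
\widetilde A-zJ=s^{-1}G^{-1}(A-szB)G^{-*}.
$$
So each query for $(\widetilde A,J)$ is one query for $(A,B)$, together with solves with $G$ and $G^*$. The matrix $\widetilde A$ is never formed.

Suppose that a count for $(A,B)$ is stable under perturbations of $A$ of norm $\delta\|A\|$, with $\delta\le1/2$. Then the corresponding count for $(\widetilde A,J)$ is stable with $\varepsilon=\delta/\operatorname{cond}(G)^2$. Theorem 4.2 finds it with $O(k\log(k\operatorname{cond}(G)/\delta))$ factorizations.

As an example, consider a linear Hamiltonian system $\dot u=\mathcal JBu$, with $\mathcal J$ real, skew-symmetric and nonsingular. It is spectrally stable exactly when all eigenvalues of $(i\mathcal J^{-1},B)$ are real. When this count is stable, spectral stability is therefore decided at the cost above, where $k$ is the Morse index of the energy.

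### 6.3. Nearly hyperbolic matrix polynomials

Let $P(z)=\sum_{i=0}^dz^iA_i$ be Hermitian, with $A_d$ nonsingular. Choose real points $\mu_1>\dots>\mu_{d-1}$ that are not eigenvalues. Put $\omega(z)=\prod_i(z-\mu_i)$ and $R_i=P(\mu_i)/\omega'(\mu_i)$. For a Hermitian matrix $M$,
$$
\frac{P(z)}{\omega(z)}=zA_d+M+\sum_i\frac{R_i}{z-\mu_i}.
$$
This is a Schur complement of the standard arrowhead linearization
$$
\begin{bmatrix}zA_d+M&R_1&\cdots&R_{d-1}\\R_1&-(z-\mu_1)R_1\\\vdots&&\ddots\\R_{d-1}&&&-(z-\mu_{d-1})R_{d-1}\end{bmatrix},
$$
whose determinant is a nonzero constant times $\det P(z)$. Its leading coefficient has
$$
k=n_-(A_d)+\sum_{i=1}^{d-1}n_-\big((-1)^iP(\mu_i)\big)
$$
negative eigenvalues. The case $k=0$ is the usual certificate of hyperbolicity.

By block elimination, a solve or an inertia evaluation for the linearization needs only a factorization of $P(z)$ and the fixed factorizations of the $P(\mu_i)$. Suppose that $1\le k<nd$ and that the count for the linearization, normalized as in Section 6.2, is $\varepsilon$-stable. Then the real eigenvalues of $P$ in the interval can be counted exactly with $O(d+k\log(k/\varepsilon))$ factorizations of $n\times n$ matrices. For a quadratic with $A_2\succ0$, one may take $k=n_+(P(\mu))$ for any real $\mu$ that is not an eigenvalue.
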